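# Approximation Bounds of the Doubly Nonnegative Relaxation for Quadratic Optimization over the Assignment Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far convex relaxations of a nonconvex quadratic program over the $n\times n$ assignment polytope can fall below the optimal value, in units of the range of the objective. For the semidefinite relaxation, the analysis of Hsia, Wang and Xu gives $O(n^3)$. We show that the true order is $n$, up to a logarithm, and that the same holds for the linear RLT relaxation. Our main result is that the two together are polynomially stronger than either one. The doubly nonnegative relaxation always loses $O(n^{3/4})$, and on some instances it loses $\Omega(n^{2/3}/\ln^{5/2}n)$. As applications, we obtain the same two bounds for the standard doubly nonnegative relaxation of the quadratic assignment problem, and an $O(n^{3/4})$ bound on the violation of Bell inequalities with $n$ inputs and $n$ outputs.

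## 1. Introduction

Call the elements $u=(i,a)$ of $\{1,\dots,n\}^2$ *cells*, and call the $n$ rows and $n$ columns *lines*. The assignment-polytope constrained quadratic program is
$$
\min\ f(x)=x^TAx+2b^Tx\quad\text{s.t.}\quad x\in F:=\Big\{x\ge0:\ \sum_{u\in\ell}x_u=1\text{ for every line }\ell\Big\},\tag{ASQP}
$$
where $A$ is an arbitrary symmetric matrix of order $n^2$. Let $\underline p$ and $\overline p$ be the minimum and maximum of $f$ on $F$, and put $\Delta:=\overline p-\underline p$.

Each relaxation below minimizes $A\bullet X+2b^Tx$ over $x\in F$ and symmetric $X$ with
$$
\sum_{v\in\ell}X_{uv}=x_u\quad\text{for all cells }u\text{ and lines }\ell.\tag{1}
$$
The further constraints are:

- (SDP): $X\succeq xx^T$ and $X_{uu}\le x_u$ for all $u$;
- (RLT): $X_{uv}\ge0$ for all $u,v$;
- (DNN): those of both (SDP) and (RLT).

Write $v(\mathrm R)$ for the optimal value of a relaxation (R). Its *approximation bound* $\rho_{\rm R}(n)$ is the least $\rho$ such that every instance satisfies
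$$
\overline p-v(\mathrm R)\le\rho\,(\overline p-\underline p).
$$

Hsia, Wang and Xu [11] eliminate the equations of $F$ and write the bounds as ellipsoid constraints $(2x_u-1)^2\le1$. In the original variables, their relaxation is (SDP). They prove the following.

**Theorem 1 ([11]).** *Let $x^c$ be the barycenter of $F$. A point $x\in F$ with*
$$
f(x)-f(x^c)\le g(n)\,\big(v(\mathrm{SDP})-f(x^c)\big),\qquad g(n)=\Theta(n^{-3}),
$$
*can be computed in polynomial time. In particular, $\rho_{\rm SDP}(n)=O(n^3)$.*

This sharpens a guarantee of Fu, Luo and Ye [9]. Ye [19] obtained a ratio of order $1/(n^2\ln n)$ for a class of concave objectives. See [20] for recent work on the ellipsoidal approach.

The ellipsoid description uses the product of $x_u\ge0$ with $x_u\le1$, but discards the products $x_ux_v\ge0$. We ask what these products are worth in the worst case. On their own they give (RLT), the analogue of the Adams–Johnson relaxation [1]. Combining such products with semidefiniteness is known to work well in computations [3], and underlies strong bounds for the quadratic assignment problem (QAP) [21, 15, 10].

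The closest theoretical results concern other questions. Chen and Soh [8] give conditions for exactness. Makarychev, Manokaran and Sviridenko [13] round the linear relaxation within $O(\sqrt n)$ for maximization with nonnegative costs of product form. Barvinok and Stephen [4] obtain a ratio of order $n^{-2}$ by sampling permutations. We know of no earlier sublinear bound for (DNN) with arbitrary costs.

The rest of the paper proceeds as follows. Section 2 shows that $\rho_{\rm SDP}(n)$ and $\rho_{\rm RLT}(n)$ both lie between $cn/\ln n$ and $Cn$. Sections 3 and 4 prove the main result,
$$
c\,\frac{n^{2/3}}{\ln^{5/2}n}\ \le\ \rho_{\rm DNN}(n)\ \le\ C\,n^{3/4}.
$$
We do not determine the exact exponent, but we show that the inequality behind the upper bound is sharp up to logarithms. Section 5 contains the applications, and Section 6 concludes.

**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $n$ is sufficiently large. We write $A\bullet X=\sum A_{uv}X_{uv}$. The symbols $\mathbf 1$ and $J$ denote the all-ones vector and matrix, and $\|\cdot\|$, $\|\cdot\|_F$ denote the Euclidean (or spectral) and Frobenius norms.

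Two cells are *skew* if they share no line. A *matching* is a set of pairwise skew cells. A *signed matching* is a $\{0,\pm1\}$-vector supported on a matching, and there are at most $(2n+1)^n$ of them. A vector $y\ge0$ is *substochastic* if its line sums are at most $1$. Every such vector is a convex combination of indicator vectors of matchings.

## 2. Approximation Bounds for Two Basic Relaxations

We first recall the inequalities of Khintchine and Grothendieck.

**Theorem 2 ([16, 14]).** *(i) For independent uniform signs $\varepsilon_i$, $\ E|\sum_i\varepsilon_ia_i|\ge\|a\|/\sqrt2$.*

*(ii) For every real matrix $H$ and vectors $g_i,g'_j$ of norm at most $1$,*
$$
\Big|\sum H_{ij}\,g_i^Tg'_j\Big|\le2\max_{\varepsilon_i,\varepsilon'_j=\pm1}\sum H_{ij}\varepsilon_i\varepsilon'_j .
$$

For a matrix $W$ indexed by cells, let $\beta(W)$ be the maximum of $|z^TWz'|$ over signed matchings $z,z'$. By convexity, $|z^TWz'|\le\beta(W)$ whenever $|z|$ and $|z'|$ are substochastic. For matchings $S,T$, define
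$$
\Lambda(W;S,T):=\sum_{v\in T}\Big(\sum_{u\in S}W_{uv}^2\Big)^{1/2},\qquad \Lambda(W):=\max_{S,T}\Lambda(W;S,T).
$$
Taking random signs on $S$ and the best signs on $T$, Theorem 2(i) gives Littlewood's inequality
$$
\Lambda(W)\le\sqrt2\,\beta(W).\tag{2}
$$

Let $P_0:=I-J/n$, of order $n$. Then $P:=P_0\otimes P_0$ is the orthogonal projection onto the vectors with zero line sums.

**Lemma 1.** *The matrix $A':=PAP$ satisfies $\beta(A')\le32\Delta$. If $x\in F$ and (1) holds, then*
$$
A\bullet X+2b^Tx=f(x)+A'\bullet(X-xx^T).\tag{3}
$$

**Proof.** By (1), $X-xx^T=P(X-xx^T)P$, which gives (3).

For $y,y'\in F$,
$$
(y-y')^TA(y-y')=2f(y)+2f(y')-4f\big(\tfrac{y+y'}2\big).
$$
So $q(w):=w^TAw$ satisfies $|q|\le4\Delta$ on the symmetric convex set $F-F$. For $w,w'\in F-F$ it follows that
$$
|w^TAw'|=\big|q\big(\tfrac{w+w'}2\big)-q\big(\tfrac{w-w'}2\big)\big|\le8\Delta .
$$

Let $z$ be a signed matching. Expanding $P$ into four terms shows that $Pz$ has $\ell_1$-norm at most $4$ on every line. The positive and negative parts of $Pz/2$ are therefore substochastic, and they have equal line sums. One nonnegative vector completes both to points of $F$. Thus $Pz/2\in F-F$, and $\beta(A')\le32\Delta$. $\square$

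The next lemma replaces the single number $\Lambda(W)$ by prices on the lines.

**Lemma 2.** *For every symmetric $W$ there are numbers $\pi_\ell\ge0$ with $\sigma:=\sum_\ell\pi_\ell\le16\Lambda(W)$ such that*
$$
\Lambda(W;S,T)\le m(S)+m(T)\quad\text{for all matchings }S,T,\tag{4}
$$
*where $m_u:=\sum_{\ell\ni u}\pi_\ell$ and $m(S):=\sum_{u\in S}m_u$. In particular, $|W_{uv}|\le m_u+m_v$.*

**Proof.** Minimize $\sigma$ subject to (4) and $\pi\ge0$. By linear programming duality there are weights $y_j\ge0$ on the pairs $(S_j,T_j)$ of nonempty matchings such that
$$
\sum_jy_j\Lambda(W;S_j,T_j)=\sigma,\qquad \sum_jy_j\big(|S_j\cap\ell|+|T_j\cap\ell|\big)\le1\quad\text{for every }\ell .
$$
Select each pair independently with probability $y_j/8$. A cell of a selected pair is *free* if no other selected pair meets a line through it. The free cells of the selected $S_j$ form a matching $S^*$, and those of the selected $T_j$ form a matching $T^*$. Different pairs contribute disjoint sets of cells. Hence
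$$
\Lambda(W)\ge\Lambda(W;S^*,T^*)\ge\sum_{j\text{ selected}}\ \sum_{v\in T_j}\Big\|\big(W_{uv}\,1_{\{u,v\text{ free}\}}\big)_{u\in S_j}\Big\|.
$$

Given that $j$ is selected, a fixed line is met by another selected pair with probability at most $1/8$. So $u\in S_j$ and $v\in T_j$ are both free with probability at least $1/2$. Taking expectations and applying Jensen's inequality to each norm gives $\Lambda(W)\ge\sigma/16$. $\square$

Note that $m(S)\le\sigma$ for every matching $S$, and $\sum_um_ux_u=\sigma$ for every $x\in F$.

All our lower bounds use the following doubling of the problem.

**Lemma 3.** *Let $(x,X)$ be feasible for (R) in order $n$, and let $M$ be symmetric. Assume that*

- *$M\succeq0$ and $M_{uu}\le x_u$ for all $u$, if (R) is (SDP) or (DNN);*
- *$|M_{uv}|\le X_{uv}$ for all $u,v$, if (R) is (RLT) or (DNN).*

*Then for every symmetric $G\ne0$ and every $n'\ge2n$,*
$$
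\rho_{\rm R}(n')\ge\frac{G\bullet M}{2\beta(G)}-\frac12 .
$$

**Proof.** Take rows $(i,s)$ and columns $(a,t)$ with $s,t=\pm1$, so that the cells are $(u,s,t)$. Put
$$
\hat x_{(u,s,t)}:=\tfrac12x_u,\qquad \hat X_{(u,s,t),(v,s',t')}:=\tfrac14\big(X_{uv}+sts't'M_{uv}\big).
$$
The terms containing $M$ cancel along each line, so (1) holds. With $\chi:=(st)_{s,t}$, we have
$$
4(\hat X-\hat x\hat x^T)=(X-xx^T)\otimes J+M\otimes\chi\chi^T .
$$
The assumptions on $M$ therefore make $(\hat x,\hat X)$ feasible for (R). If $n'>2n$, append an identity block to $\hat x$ and extend $\hat X-\hat x\hat x^T$ by zeros.

Consider the objective $f(y):=-z^TGz$, where $z_u:=\frac12\sum_{s,t}st\,y_{(u,s,t)}$. For every feasible $y$ the vector $|z|$ is substochastic, so $|f|\le\beta(G)$. The relaxed objective at $(\hat x,\hat X)$ equals $-G\bullet M$. $\square$

The two examples in the next proof adapt ideas from the theory of Bell inequalities. The first uses the random vectors of Junge and Palazuelos [12]. The second is a counterpart of the non-signalling violations in [2].

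**Theorem 3.** *Both $\rho_{\rm SDP}(n)$ and $\rho_{\rm RLT}(n)$ lie between $cn/\ln n$ and $Cn$.*

**Proof.** *Upper bounds.* For (SDP), write $(X-xx^T)_{uv}=\sqrt{x_ux_v}\,g_u^Tg_v$ with $\|g_u\|\le1$. The vector $(\sqrt{x_u/n})_u$ is substochastic, so Theorem 2(ii) gives $|A'\bullet(X-xx^T)|\le2n\beta(A')$.

For (RLT), Lemma 2 with $W=A'$ gives $|A'\bullet X|\le\sum(m_u+m_v)X_{uv}=2n\sigma$, while $|x^TA'x|\le\beta(A')$. In both cases (2) and Lemma 1 yield the bound.

*Lower bound for (SDP).* Let $\Xi$ be a random $n^2\times n$ sign matrix. For a signed matching $z$, the coordinates $\zeta$ of $\Xi^Tz$ are independent and satisfy $E\exp(\zeta^2/(4n))\le\sqrt2$. By Markov's inequality and a union bound, some $\Xi$ has $\|\Xi^Tz\|^2\le Cn^2\ln n$ for all $z$. Take
$$
x=\mathbf 1/n,\quad X=xx^T,\quad G=\Xi\Xi^T,\quad M=G/n^2 .
$$
Then $\beta(G)\le Cn^2\ln n$ and $G\bullet M=\|\Xi^T\Xi\|_F^2/n^2\ge n^3$. Apply Lemma 3.

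*Lower bound for (RLT).* Let $G$ be symmetric with zero diagonal. Its entries above the diagonal are independent, equal to each of $\pm1$ with probability $\ln n/(2n)$, and zero otherwise. By Bernstein's inequality and union bounds, the following hold with positive probability:

- for each $u$ and each line, at most $D:=C\ln n$ cells $v$ of the line have $G_{uv}\neq0$;
- $\|G\|_F^2\ge\frac12n^3\ln n$;
- $\beta(G)\le Cn\ln n$.

For the last item, each $z^TGz'$ is a sum of independent centered terms bounded by $2$, with variance at most $4n\ln n$.

Put $N_{uv}:=|G_{uv}|/(nD)$, and take
$$
x=\mathbf 1/n,\quad X=J/n^2+PNP/8,\quad M=G/(8nD).
$$
Then (1) holds. Each entry of $PNP-N$ is a signed sum of fifteen averages of $N$, one for each nonempty subset of the four indices. Each average lies in $[0,n^{-2}]$, and eight carry a minus sign. Hence $X_{uv}\ge N_{uv}/8=|M_{uv}|$. Since $G\bullet M\ge cn^2$, Lemma 3 completes the proof. $\square$

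## 3. Approximation Bound for the Doubly Nonnegative Relaxation

Let $(x,X)$ be feasible for (DNN). Let $W$ be symmetric, with prices as in Lemma 2. For $\theta>0$ define
$$
\mu_{uv}:=\max\{m_u,m_v\},\qquad \mathcal E_\theta:=\{(u,v):\ |W_{uv}|>\theta\mu_{uv}\}.
$$
We first bound the weight of $\mathcal E_\theta$ under rank-one matrices, and then under $X$.

**Lemma 4.** *For all substochastic $y,y'$,*
$$
\sum_{(u,v)\in\mathcal E_\theta}y_uy'_v\,\mu_{uv}\le8\sigma/\theta^2 .
$$

**Proof.** By bilinearity, it suffices to prove for matchings $S,T$ that
$$
\sum_{(u,v)\in\mathcal E_\theta\cap(S\times T)}\mu_{uv}\le4\theta^{-2}\big(m(S)+m(T)\big).
$$
We use induction on $|S|+|T|$. The claim is trivial if either set is empty, and by symmetry we may assume $m(S)\le m(T)$. By (4), some $v\in T$ satisfies $\sum_{u\in S}W_{uv}^2\le4m_v^2$.

If $m_v=0$, then $v$ contributes nothing. Otherwise every $(u,v)\in\mathcal E_\theta$ has
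$$
\mu_{uv}\le \frac{W_{uv}^2}{\theta^2\mu_{uv}}\le\frac{W_{uv}^2}{\theta^2m_v},
$$
so $v$ contributes at most $4m_v/\theta^2$. Delete $v$ from $T$ and apply the induction hypothesis. $\square$

The next lemma is the only step that uses semidefiniteness. It takes the neighborhood of one cell as a trial solution, an idea from the Label Cover algorithm of Charikar, Hajiaghayi and Karloff [7]. Here the trial solution is compared with $X$ rather than with an integral optimum.

**Lemma 5.** *Let $K\ge1$, and let $\mathcal E$ be a set of ordered pairs of cells such that*
$$
\sum_{(u,v)\in\mathcal E}y_uy'_v\,m_v\le K\sigma\quad\text{for all substochastic }y,y'.\tag{5}
$$
*Then $\sum_{(u,v)\in\mathcal E}X_{uv}m_v\le4(nK)^{2/3}\sigma$.*

**Proof.** Put $D:=\lceil(nK)^{1/3}\rceil$ and $N(u):=\{v:(u,v)\in\mathcal E\}$. On each line, list the cells of $N(u)$ in decreasing order of $m_v$. Call $(u,v)\in\mathcal E$ *leading* if $v$ is among the first $D$ cells on every line through $v$.

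If $(u,v)\in\mathcal E$ is not leading, then $m_v\le m(N(u)\cap\ell)/D$ for some line $\ell\ni v$. By (1) and $X\ge0$, these pairs contribute at most
$$
\sum_u\sum_\ell x_u\frac{m(N(u)\cap\ell)}D\le\frac2D\sum_ux_u\,m(N(u))\le\frac{2nK\sigma}D .\tag{6}
$$
The last step is (5) with $y=x$ and $y'=\mathbf 1/n$.

Let $B$ be the $0/1$ matrix of the leading pairs, and let $B_v$ be its column $v$. Since $X\succeq0$, we have $(XB_v)_v\le X_{vv}^{1/2}(B_v^TXB_v)^{1/2}$. By the Cauchy–Schwarz inequality,
$$
\sum_{u,v}B_{uv}X_{uv}m_v\le\Big(\sum_vm_vX_{vv}\Big)^{1/2}\Big(\sum_vm_vB_v^TXB_v\Big)^{1/2}.\tag{7}
$$
The first sum on the right is at most $\sum_vm_vx_v=\sigma$. The second equals
$$
\sum_w\ \sum_{u,v}X_{wu}\,B_{wv}\,B_{uv}\,m_v .
$$

Fix $w$. If $x_w=0$, then row $w$ of $X$ vanishes. Otherwise $y_u:=X_{wu}/x_w$ and $y'_v:=B_{wv}/D$ are substochastic, so (5) bounds the inner sum by $x_wDK\sigma$. As $\sum_wx_w\le2n$, the right side of (7) is at most $\sigma\sqrt{2nDK}$.

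Finally, $(nK)^{1/3}\le D\le2(nK)^{1/3}$. So each of (6) and (7) is at most $2(nK)^{2/3}\sigma$. $\square$

Integrating over the levels $\theta$ gives the first half of the main result.

**Theorem 4.** *For every feasible point $(x,X)$ of (DNN) and every symmetric $W$,*
$$
\sum_{u,v}|W_{uv}|X_{uv}\le1600\,n^{3/4}\Lambda(W).\tag{8}
$$
*Consequently $\rho_{\rm DNN}(n)\le Cn^{3/4}$.*

**Proof.** Put $\Phi(\theta):=\sum_{\mathcal E_\theta}X_{uv}\mu_{uv}$. Since $|W_{uv}|\le2\mu_{uv}$, the left side of (8) equals $\int_0^2\Phi(\theta)\,d\theta$. By symmetry, $\Phi(\theta)\le2\sum_{\mathcal E_\theta}X_{uv}m_v$.

From (1) we have $\sum_uX_{uv}\le2nx_v$, so $\Phi(\theta)\le4n\sigma$. For $\theta\le2$, Lemma 4 gives (5) with $K=8/\theta^2$, and Lemma 5 then gives $\Phi(\theta)\le32n^{2/3}\theta^{-4/3}\sigma$. Splitting the integral at $\theta=n^{-1/4}$,
$$
\int_0^2\Phi(\theta)\,d\theta\le4n^{3/4}\sigma+96\,n^{2/3}n^{1/12}\sigma=100\,n^{3/4}\sigma .
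$$
This proves (8), because $\sigma\le16\Lambda(W)$.

Now take $W=A'$. By (2), (3) and Lemma 1,
$$
v(\mathrm{DNN})\ge\underline p-\big(1+1600\sqrt2\,n^{3/4}\big)\beta(A')\ge\underline p-Cn^{3/4}\Delta.\qquad\square
$$

## 4. Lower Bound for the Doubly Nonnegative Relaxation

The example for (SDP) in Theorem 3 is far from nonnegative. We repair this by superposing many smaller copies of it, arranged so that two rows are rarely involved together. We need three standard estimates.

**Theorem 5 ([17, 18]).** *(i) Let $Q_t$ be independent random matrices of order $n$ with $0\preceq Q_t\preceq I$ and $\sum_tEQ_t\preceq I$. Then $\Pr(\|\sum_tQ_t\|\ge L)\le n(e/L)^L$ for $L\ge e$.*

*(ii) A random $d\times d$ sign matrix has norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$.*

*(iii) (Hanson–Wright.) If $\xi$ is a random sign vector and $H$ has zero diagonal, then*
$$
\Pr(|\xi^TH\xi|>\tau)\le2\exp\big(-c\min\{\tau^2/\|H\|_F^2,\ \tau/\|H\|\}\big).
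$$

Let $k$ be a large prime, $h\in\{2,3\}$, $n=k^h$ and $d=n/k$. Identify the rows with the polynomials of degree less than $h$ over $\mathbb Z_k$. For each $t\in\mathbb Z_k$, the value at $t$ partitions the rows into $k$ classes of size $d$. Two distinct rows share a class for at most $h-1$ values of $t$.

For each $t$ we also partition the columns into $k$ classes of size $d$. A *$t$-block* is the product of a row class and a column class for that $t$. There are $k^3$ blocks in all.

The matrix $X^0$ below adds up the correlations of $k$ different distributions on permutations, in the spirit of the gaps built from pairwise independence in [5].

**Lemma 6.** *The column partitions can be chosen so that:*

*(a) every matching $S$ satisfies $\sum_B|S\cap B|^2\le7nd\ln n$, where $B$ runs over all blocks;*

*(b) (DNN) has a feasible point $(\mathbf 1/n,X^0)$ with $X^0_{uu}=1/n$ for all $u$, and with $X^0_{uv}\ge c/(nd\ln n)$ for all skew $u,v$ in a common block.*

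**Proof.** Choose the $k$ partitions independently and uniformly. We show that each property holds with probability tending to $1$.

(a) It suffices to treat perfect matchings $S$. Put $\nu:=2d/k+2\ln k$ and $Z_t:=\sum_B(|S\cap B|-\nu)_+$, summed over the $t$-blocks.

Suppose first that the columns choose their classes independently. The number of cells of $S$ in a given family $\mathcal B$ of $t$-blocks is then a sum of independent indicators with mean $|\mathcal B|d/k$. Since $Z_t=\max_{\mathcal B}\sum_{B\in\mathcal B}(|S\cap B|-\nu)$,
$$
Ee^{Z_t}\le\sum_{\mathcal B}\exp\big(|\mathcal B|((e-1)d/k-\nu)\big)\le(1+k^{-2})^{k^2}\le e .
$$
Equal class sizes form the most likely of at most $(n+1)^k$ size vectors. Conditioning on them, and using independence over $t$, gives
$$
E\exp\Big(\sum_tZ_t\Big)\le e^k(n+1)^{k^2}\le n^{2n}.
$$
So with probability at least $1-n^{-n}$, all $n!$ perfect matchings have $\sum_tZ_t\le4n\ln n$. As $|S\cap B|\le d$, we then get
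$$
\sum_B|S\cap B|^2\le k\nu n+d\sum_tZ_t\le7nd\ln n .
$$

(b) Let $P_t$ and $Q_t$ be the orthogonal projections onto the zero-sum vectors that are constant on the row classes and on the column classes of $t$, respectively. The values of a random polynomial at two points are independent. Hence $P_sP_t=0$ for $s\ne t$, and $\sum_tP_t\preceq P_0$.

Put $L:=\lceil2\ln n\rceil$. Since $EQ_t=\frac{k-1}{n-1}P_0$, Theorem 5(i) gives $\sum_tQ_t\preceq LP_0$ with probability tending to $1$. Two given columns share a class for $L$ or more values of $t$ with probability at most $1/L!=o(n^{-2})$. We may therefore also assume that no two columns do.

Let $U:=E\,yy^T$ for a uniformly random permutation matrix $y$. Define $U_t$ in the same way from the permutations that map row classes of $t$ onto column classes of $t$. All these distributions have mean $\mathbf 1/n$. Set
$$
X^0:=U+\frac1{2L}\sum_t(U_t-U).
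$$
This is an affine combination of $U$ and the $U_t$. So it satisfies (1), has diagonal $1/n$, and vanishes on distinct cells of a common line.

For skew cells $u,v$ we have $U_{uv}=1/(n(n-1))$, and
$$
(U_t)_{uv}=\begin{cases}1/(n(d-1))&\text{if their rows share a class and their columns share a class,}\\ 1/(n(n-d))&\text{if neither their rows nor their columns do,}\\ 0&\text{otherwise.}\end{cases}
$$
In the second case $(U_t)_{uv}\ge U_{uv}$. The other two cases occur for at most $L+2\le2L$ values of $t$. Hence $X^0_{uv}\ge0$, and $X^0_{uv}\ge1/(2Lnd)$ if $u,v$ lie in a common block.

It remains to check semidefiniteness. Comparing entries shows that
$$
U=\frac J{n^2}+\frac{P_0\otimes P_0}{n-1},\qquad U_t=\frac J{n^2}+\frac{P_t\otimes Q_t}{k-1}+\frac{(P_0-P_t)\otimes(P_0-Q_t)}{n-k}.
$$
Thus $U_t-U\succeq-(P_t\otimes P_0+P_0\otimes Q_t)/(n-1)$, and
$$
X^0-\frac J{n^2}\succeq\Big(1-\frac{1+L}{2L}\Big)\frac{P_0\otimes P_0}{n-1}\succeq0.\qquad\square
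$$

We now place an independent copy of the random-vector example in every block.

**Theorem 6.** $\rho_{\rm DNN}(n)\ge c\,n^{2/3}/\ln^{5/2}n$.

**Proof.** Take $h=3$, so that $n=k^3$ and $d=k^2$, and fix partitions as in Lemma 6. For each $t$ and each cell $u$, draw an independent uniform vector $\xi_{t,u}\in\{\pm1\}^d$. Put $G:=\sum_tG_t$, where
$$
(G_t)_{uv}:=\begin{cases}\xi_{t,u}^T\xi_{t,v}/\sqrt d&\text{if }u,v\text{ are skew and lie in a common }t\text{-block,}\\0&\text{otherwise.}\end{cases}
$$
We claim that, for a suitable $C$, with probability at least $1-n^{-6}$,
$$
\max_{u,v}|G_{uv}|\le C\sqrt{\ln n},\qquad G\succeq-CdI,\qquad\beta(G)\le Cn\sqrt d\,\ln n .\tag{9}
$$

The first estimate follows from Hoeffding's inequality, since each entry of $G$ has at most two nonzero summands.

For the second, let $\Gamma$ be the Gram matrix of the vectors $\xi_{t,u}$ in one $t$-block. Let $\Gamma_{\rm row}$ and $\Gamma_{\rm col}$ keep only its entries for pairs in a common row and a common column, respectively. On this block,
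$$
\sqrt d\,G_t=\Gamma-\Gamma_{\rm row}-\Gamma_{\rm col}+dI .
$$
Both $\Gamma_{\rm row}$ and $\Gamma_{\rm col}$ are direct sums of Gram matrices of $d\times d$ sign matrices. By Theorem 5(ii) and a union bound, their norms are at most $Cd$ in every block. Hence $G_t\succeq-C\sqrt d\,I$. Summing over the $k=\sqrt d$ values of $t$ gives the estimate.

For the third, fix signed matchings $z,z'$ with supports $S,T$. Then $z^TGz'=\xi^TH\xi$, where $\xi$ lists all the random signs. The matrix $H$ has zero diagonal. It is the direct sum, over all blocks $B$, of $d$ copies of
$$
H_B:=d^{-1/2}\big(z_uz'_v\,1_{\{u,v\text{ skew}\}}\big)_{u,v\in B}.
$$
By Lemma 6(a) and the Cauchy–Schwarz inequality,
$$
\|H\|_F^2\le\sum_B|S\cap B|\,|T\cap B|\le7nd\ln n,\qquad\|H\|\le\max_B\|H_B\|_F\le\sqrt d .
$$
For $\tau=Cn\sqrt d\ln n$ with $C$ large, Theorem 5(iii) bounds the failure probability by $n^{-4n}$. A union bound over $z,z'$ completes the proof of (9).

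Next, $E\|G\|_F^2=k^3d^2(d-1)^2$, and $\|G\|_F^2\le4dn^4$ always. So some outcome satisfies both (9) and $\|G\|_F^2\ge nd^4/2$. Fix it, and put
$$
M:=\frac In+\eta G,\qquad\eta:=\frac{c}{nd\ln^{3/2}n}.
$$
For small $c$, (9) and Lemma 6(b) give $M\succeq0$, $M_{uu}=1/n$ and $|M_{uv}|\le X^0_{uv}$. Since $d^3=n^2$,
$$
G\bullet M=\eta\|G\|_F^2\ge\frac{c\,n^2}{\ln^{3/2}n},\qquad\beta(G)\le Cn^{4/3}\ln n .
$$
Lemma 3 gives the stated bound in every order between $2k^3$ and $16k^3$. By Bertrand's postulate, these intervals cover all large orders. $\square$

The case $h=2$ shows that the exponent in (8) cannot be lowered.

**Theorem 7.** *For infinitely many $n$ there are a symmetric $W\neq0$ and a feasible point $(x,X)$ of (DNN) such that*
$$
\sum_{u,v}|W_{uv}|X_{uv}\ge c\,\frac{n^{3/4}}{\ln^{3/2}n}\,\Lambda(W).
$$

**Proof.** Take $n=k^2$ and $d=k$ in Lemma 6. Let $W$ be the indicator matrix of the skew pairs lying in a common block. There are $k^3d^2(d-1)^2$ such ordered pairs, so $W\bullet X^0\ge cn^2/\ln n$. On the other hand,
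$$
\Lambda(W;S,T)^2\le n\sum_B|S\cap B|\,|T\cap B|\le7n^{5/2}\ln n.\qquad\square
$$

## 5. Applications to Quadratic Assignment and Bell Inequalities

The general QAP minimizes $f$ over the permutation matrices. Its standard doubly nonnegative relaxation [21, 15] is (DNN) with the added equations $X_{uu}=x_u$. These force $X_{uv}=0$ for distinct cells of a common line. Define $\rho_{\rm QAP}(n)$ for this relaxation as before, with $\underline p$, $\overline p$ and $\Delta$ now taken over the permutation matrices.

**Corollary 1.** $c\,n^{2/3}/\ln^{5/2}n\le\rho_{\rm QAP}(n)\le Cn^{3/4}$.

**Proof.** In Theorem 6 we have $X^0_{uu}=M_{uu}=1/n$, so the point built in Lemma 3 satisfies the added equations. This gives the lower bound. For the upper bound we need a substitute for Lemma 1.

Let $\Omega$ be the set of ordered pairs of distinct indices. View the entries of $A$ on skew pairs as a function on $\Omega\times\Omega$, namely $H((i,j),(a,b)):=A_{(i,a),(j,b)}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^\Omega$ onto the functions that sum to zero in each argument. Its kernel consists of the functions $\varphi(i)+\psi(j)$. Let $W$ be the symmetric matrix given by $(\Pi\otimes\Pi)H$ on skew pairs and by zero elsewhere.

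On skew pairs, $A-W$ is a sum of four functions, each independent of one of the four indices. Summing over that index with (1) shows that, on the feasible set,
$$
A\bullet X+2b^Tx=W\bullet X+r^Tx
$$
for a fixed vector $r$. The term $r^Tx$ is minimized at a permutation matrix $y$, and $(y,yy^T)$ is feasible. By (8), the relaxation therefore has value at least $\underline p-3200n^{3/4}\Lambda(W)$. It remains to prove that $\Lambda(W)\le C\Delta$.

Pair up the rows, $i\leftrightarrow i'$, and the columns, $a\leftrightarrow a'$, leaving one of each unpaired if $n$ is odd. A cell $u=(i,a)$ with paired indices has the *square* $\{i,i'\}\times\{a,a'\}$ and the vector $s_u:=(e_i-e_{i'})\otimes(e_a-e_{a'})$, where the $e_i$ are unit coordinate vectors. Put $\hat A_{uv}:=s_u^TAs_v$ if the two squares exist and share no line, and $\hat A_{uv}:=0$ otherwise.

Suppose that the cells of a set $\mathcal I$ have squares sharing no lines. For a suitable $x^0$, every point $x^0+\frac12\sum_{u\in\mathcal I}\varepsilon_us_u$ with $\varepsilon_u=\pm1$ is a permutation matrix. Averaging $f$ over $\pm\varepsilon$ and subtracting its mean over all signs gives $|\varepsilon^T\hat A\varepsilon|\le4\Delta$. This form is multilinear, so the bound holds on $[-1,1]^{\mathcal I}$. Polarization gives $|\varepsilon^T\hat A\varepsilon'|\le8\Delta$ there. By Theorem 2(i),
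$$
\Lambda(\hat A;S\cap\mathcal I,T\cap\mathcal I)\le8\sqrt2\,\Delta\quad\text{for all matchings }S,T.
$$

Given $S,T$, keep each cell of $S\cup T$ independently with probability $1/2$. Let $\mathcal I$ consist of the kept cells that have a square whose four lines contain no other kept cell. If $u\in S$, $v\in T$ and $\hat A_{uv}\ne0$, then the eight lines involved contain at most $16$ cells of $S\cup T$. So $u,v\in\mathcal I$ with probability at least $2^{-16}$. Jensen's inequality now gives $\Lambda(\hat A)\le C\Delta$ for every choice of pairings.

Finally, choose the two pairings independently and uniformly. Define an operator on $\mathbb R^\Omega$ by
$$
(\mathcal D\phi)(i,j):=E\big[\phi(i,j)-\phi(i',j)-\phi(i,j')+\phi(i',j')\big],
$$
where $i',j'$ are uniform distinct indices outside $\{i,j\}$. On skew pairs, $E\hat A=q\,(\mathcal D\otimes\mathcal D)H$. Here $q\ge1/2$ is the probability that the squares of two given skew cells exist and share no line.

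The operator $\mathcal D$ annihilates the kernel of $\Pi$. On the range of $\Pi$,
$$
(\mathcal D\phi)(i,j)=\frac n{n-2}\,\phi(i,j)+\frac{\phi(i,j)+\phi(j,i)}{(n-2)(n-3)} .
$$
Hence $E\hat A=q(\frac n{n-2})^2W+V$, where $\max|V_{uv}|\le Cn^{-2}\max|W_{uv}|$. It follows that $\Lambda(V)\le n^{3/2}\max|V_{uv}|\le Cn^{-1/2}\Lambda(W)$. Since $\Lambda$ is a norm,
$$
\big(\tfrac12-Cn^{-1/2}\big)\Lambda(W)\le\Lambda(E\hat A)\le C\Delta.\qquad\square
$$

For the second application, consider two parties, each with $n$ inputs and $n$ outputs. A *Bell functional* is a real linear functional of the probabilities $p(a,b\,|\,i,j)$. Its *classical value* $\omega$ is its largest absolute value on mixtures of product distributions $p(a|i)\,p'(b|j)$. Its *quantum value* $\omega^*$ is the supremum of its absolute value on the distributions
$$
p(a,b\,|\,i,j)=\langle\psi|E_{ia}\otimes E'_{jb}|\psi\rangle .
$$
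Here $\psi$ is a unit vector in a finite-dimensional tensor product, and the matrices $E_{ia},E'_{jb}\succeq0$ satisfy $\sum_aE_{ia}=I$ and $\sum_bE'_{jb}=I$.

Junge and Palazuelos [12] showed that the largest ratio $\omega^*/\omega$ lies between $c\sqrt n/\ln n$ and $Cn$. With $n$ outputs and exponentially many inputs, the ratio can reach $cn/\ln^2n$ [6]. With $n$ inputs it cannot be nearly linear.

**Corollary 2.** *Every Bell functional with $n$ inputs and $n$ outputs per party satisfies $\omega^*\le Cn^{3/4}\omega$.*

**Proof.** Take as cells the $2n^2$ input–output pairs of the two parties, with one line for each of the $2n$ inputs. Then $F$ is a product of simplices, and $P$ subtracts the mean on each line. There are again $2n$ lines of $n$ cells, every cell lies on at most two lines, and substochastic vectors are convex combinations of matchings. The proofs of Lemmas 1, 2, 4 and 5 and of (8) therefore apply without change.

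Write the functional on product distributions as $f(y)=y^TAy$, where $A$ is symmetric and supported on pairs of cells of different parties. Then $\omega=\max_F|f|$ and $\Delta\le2\omega$.

Work in Schmidt bases, and let $\Psi$ be the diagonal matrix of Schmidt coefficients of $\psi$. For a cell $v$ of the second party, put $E_v:=(E'_v)^T$. Define
$$
X_{uv}:=\operatorname{tr}(\Psi E_u\Psi E_v),\qquad x_u:=\operatorname{tr}(\Psi^2E_u).
$$
Then $x\in F$, (1) holds, and $A\bullet X$ is the value of the functional on the quantum distribution. Moreover, $X$ is the Gram matrix of the positive semidefinite matrices $\Psi^{1/2}E_u\Psi^{1/2}$. So $X\succeq0$ and $X\ge0$, which together with (1) is all that the proof of (8) requires. By (2), (8) and Lemma 1, $|A\bullet X|\le\omega+Cn^{3/4}\Delta$. $\square$

## 6. Conclusion

Over the assignment polytope, semidefiniteness alone and the products $x_ux_v\ge0$ alone each give an approximation bound of order $n$, up to a logarithm. Together they give a bound between $n^{2/3-o(1)}$ and $O(n^{3/4})$, both for (ASQP) and for the QAP. These results concern the values of the relaxations, and we have not analyzed a rounding algorithm.

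The exact exponent remains open. By Theorem 7, it cannot be lowered by sharpening (8), which sees only the absolute values of the coefficients.
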